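\documentclass[10pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,cite,hyperref}
\usepackage[top=0.75in,bottom=1in,left=0.75in,right=0.75in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vect}{vec}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\diag}{diag}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\lmax}{\lambda_{\max}}
\newcommand{\ul}{\underline{\lambda}}
\newcommand{\oxi}{\overline{\xi}}
\newcommand{\oeps}{\overline{\varepsilon}}

\begin{document}

\begin{center}
\Large\textbf{A Short Stability Proof for Robust Model Reference Adaptive
Control with Combined Adaptation}
\end{center}

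\begin{center}
Claude. Autonomous unpublished manuscript
\end{center}

\section*{Abstract}
Patel and Maity introduced a combined adaptive controller with a Gram--Schmidt
memory for multi-input systems with matched parametric uncertainty and a
bounded disturbance. The control effectiveness matrix and its estimate are
diagonal, and the signs of the true entries and a lower bound on their
magnitudes are known. Their main theorem states that the closed loop is
uniformly ultimately bounded and that, once combined adaptation is switched on,
the errors decay to a ball at an exponential rate independent of the excitation
level. This paper gives a short, self-contained proof. A one-step estimate based
on Pythagoras' theorem bounds the error stored in the memory, and the parameter
estimator is solved explicitly. Both modes of the gain update are then instances
of one leakage law, so a single differential inequality, valid at all times,
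gives the whole theorem. The proof allows combined adaptation to switch off
again, and its decay rate is at least the original one.

\medskip\noindent
\textbf{Keywords:} Combined Adaptive Control, Finite Excitation,
$\sigma$-Modification, Ultimate Boundedness.

\section{Introduction}
\label{sec:intro}

A model reference adaptive controller can track its reference without learning
the ideal gains, and a bounded disturbance can then make the gains drift. The
$\sigma$-modification prevents drift by pulling the gains toward zero, at the
cost of a bias \cite{ioannou1984}. Combined adaptation uses an estimate of the
plant to supply a better target \cite{duarte1989,lavretsky2009}. When this
estimate is driven by stored data, excitation over a finite interval can replace
persistent excitation \cite{chowdhary2013,roy2018,cho2018}, but the convergence
rate usually depends on how strongly the data were excited.

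Patel and Maity removed this dependence by orthogonalizing the stored regressors,
first for single-input plants without disturbances \cite{patel2025} and then for
multi-input plants with bounded disturbances \cite{patel2026}. The main result of
the latter paper is its Theorem~3. The proof there, the only earlier one known to
us, uses three inductions over the orthogonalization, a Lyapunov analysis of the
estimator, a second Lyapunov analysis for the $\sigma$-modification, and separate
error equations for three gain matrices. A third Lyapunov computation, split
according to the mode of the controller, assembles these parts.

The proof given here treats the closed loop as a cascade. Its general ingredients
are known. The Lyapunov function and the cancellation of its cross terms are
classical \cite{narendra1989} and also appear in \cite{patel2026}. Closest in
method is the work of Goel and Basu Roy \cite{goel2025}, who let a primary
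estimate leak toward a secondary one and analyze the two in cascade. They assume
a known input matrix and keep the secondary estimate bounded by projection. That
full-rank stored data determine the parameters algebraically is the basis of
\cite{adetola2008,roy2016}, and \cite{wang2026} expresses the limit of a
data-driven adaptive law in terms of the recorded noise.

For the scheme of \cite{patel2026}, under
Assumptions~\ref{as:B}--\ref{as:match} below, the contributions are as follows.
\begin{enumerate}
\item The three inductions are replaced by one scalar recursion for the norm of
the whole memory error. The estimator is a first-order lag toward a constant and
needs no Lyapunov function.
\item The three gain laws, in both modes, are written as one leakage law. A single
Lyapunov computation covers all times, so neither the $\sigma$-modification nor
the switching needs a stability analysis of its own.
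\item All three assertions of \cite[Theorem~3]{patel2026} follow from one
integration. If combined adaptation is ever switched on, the ultimate bound can
be taken independent of the initial condition, and it is zero when there is no
disturbance.
\end{enumerate}
Two conventions implicit in \cite{patel2026} are made explicit here. The estimate
of the diagonal effectiveness matrix is diagonal (Remark~\ref{rem:diag}), and the
assertion about decay after the switching instant presupposes that this instant
exists (Remark~\ref{rem:fe}).

Section~\ref{sec:prelim} fixes notation, Section~\ref{sec:problem} describes the
plant, and Section~\ref{sec:review} recalls the adaptive scheme. The proof is in
Section~\ref{sec:main}, and Section~\ref{sec:conclusion} concludes.

\section{Preliminaries}
\label{sec:prelim}

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the
Frobenius norm, $\vect$ for column-wise vectorization, and $\col$ for vertical
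stacking. A positive definite diagonal matrix $L$ defines the inner product
$\langle X,Y\rangle_L=\tr(XLY^\top)$, with norm $\|\cdot\|_L$. Differential
equations and inequalities hold almost everywhere. Three elementary facts are
used.
\begin{enumerate}
\item For real $a,b$ and $d>0$,
\begin{equation}
-2da^2+2ab\le -da^2+b^2/d. \label{eq:young}
\end{equation}
\item If $V$ is locally absolutely continuous and $\dot V\le-kV+g$, then
$V(t)\le \ee^{-k(t-s)}V(s)+\int_s^t\ee^{-k(t-\tau)}g(\tau)\,d\tau$ for $t\ge s$.
\item A differential equation whose right side is measurable in time, and locally
bounded and locally Lipschitz in the state uniformly on bounded time intervals,
has a unique maximal solution from each initial state. A bounded maximal solution
exists for all future time.
\end{enumerate}

\begin{definition}[\cite{patel2026}]
A bounded signal in $\mathbb R^q$ is \emph{finitely exciting} with level $\gamma$
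if $q$ of its values form the columns of an invertible matrix $M$ with
$\|M^{-1}\|\le\gamma$.
\end{definition}

\section{Problem Formulation}
\label{sec:problem}

For $t\ge t_0$, the plant and the reference model are
\begin{equation}
\dot x=Ax+B\Lambda\{u+\Theta^\top\phi(x)\}+\xi,\qquad
\dot x_r=A_rx_r+B_rr, \label{eq:plant}
\end{equation}
where $x,x_r\in\mathbb R^n$ and $u,r\in\mathbb R^m$. The constant matrices $A$,
$\Lambda$, $\Theta$ are unknown, and $\phi:\mathbb R^n\to\mathbb R^p$ is known and
continuously differentiable. The input $r$ is bounded and piecewise continuous,
and $\xi$ is measurable with $\|\xi(t)\|\le\oxi$. The matrix $A_r$ is Hurwitz, and
$A_r^\top P+PA_r=-Q$ with $P,Q$ symmetric positive definite.

\begin{assumption}\label{as:B}
$B$ is known and has full column rank, so its pseudoinverse satisfies
$B^\dagger B=I$.
\end{assumption}

\begin{assumption}\label{as:L}
$\Lambda$ is diagonal. For a known diagonal $\Lambda_s$ with entries $\pm1$ and a
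known $\ul>0$, the matrix $L=\Lambda\Lambda_s$ satisfies $\lmin(L)\ge\ul$.
\end{assumption}

\begin{assumption}\label{as:match}
There are $K_x$ and $K_r$ with $A+B\Lambda K_x^\top=A_r$ and
$B\Lambda K_r^\top=B_r$.
\end{assumption}

Controllability and finite excitation are also assumed in \cite{patel2026}. The
former is not needed here. The latter bears only on whether and when the memory
fills (Remark~\ref{rem:fe}).

Put $q=n+m+p$, $K=\col(K_x,K_r,\Theta)\in\mathbb R^{q\times m}$ and
$\omega=\col(x,r,-\phi(x))$. A hat denotes an estimate, and a tilde denotes the
estimate minus the true value. The control law and the resulting equation for
$e=x-x_r$ are
\begin{equation}
u=\hat K^\top\omega,\qquad
\dot e=A_re+B\Lambda\tilde K^\top\omega+\xi. \label{eq:e}
\end{equation}

\section{Review of the Combined Adaptation Scheme}
\label{sec:review}

This section restates the scheme of \cite{patel2026} in stacked notation.

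\paragraph{Regression.}
With $\varphi=\col(x,u,\phi(x))$ and
$W^\top=[\,B^\dagger A\;\;\Lambda\;\;\Lambda\Theta^\top\,]$, the plant satisfies
$B^\dagger\dot x=W^\top\varphi+B^\dagger\xi$. For $f>0$, and with
$\varphi_f(t_0)=0$ and $x_f(t_0)=0$, define
\begin{equation}
\dot\varphi_f=f(\varphi-\varphi_f),\qquad \dot x_f=f(x-x_f),\qquad
y_f=fB^\dagger\bigl(x-\ee^{-f(t-t_0)}x(t_0)-x_f\bigr). \label{eq:filter}
\end{equation}

\paragraph{Memory.}
Fix $\delta_1,\delta_2>0$. The matrices $\Phi$ and $Y$ start with no columns. The
sampling instants have no finite accumulation point. At each one with
$\|\varphi_f\|\ge\delta_1$, compute
\[
a=\varphi_f/\|\varphi_f\|,\qquad b=y_f/\|\varphi_f\|,\qquad
c=\Phi^\top a,\qquad \nu=\|a-\Phi c\|,
\]
and, if $\nu\ge\delta_2$, append a column to each matrix:
\begin{equation}
\Phi\leftarrow[\,\Phi\;\;(a-\Phi c)/\nu\,],\qquad
Y\leftarrow[\,Y\;\;(b-Yc)/\nu\,]. \label{eq:gs}
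\end{equation}
The columns of $\Phi$ stay orthonormal. Subtracting the projections one at a time,
as in \cite[Algorithm~1]{patel2026}, therefore gives the same coefficients $c$ and
the same result. The memory is frozen at the time $t_b$ when it reaches $q$
columns, with $t_b=\infty$ if this never happens.

\paragraph{Estimator.}
Let $w=\vect W$ and $\hat w=\vect\hat W$, and let $\Gamma_w$ be positive definite
and diagonal. The update is
\begin{equation}
\dot{\hat w}=0\quad(t<t_b),\qquad
\dot{\hat w}=\Gamma_w\vect\bigl(\Phi(Y^\top-\Phi^\top\hat W)\bigr)\quad(t\ge t_b).
\label{eq:estimator}
\end{equation}

\paragraph{Gain update.}
Split $\hat W=\col(\hat W_x,\hat W_u,\hat W_\phi)$ into blocks of $n$, $m$ and $p$
rows. Let $\hat\Lambda$ be the diagonal part of $\hat W_u$, and let
$\hat N=\col\bigl((B^\dagger A_r)^\top-\hat W_x,\,(B^\dagger B_r)^\top,\,
\hat W_\phi\bigr)$. The three gain laws of \cite{patel2026} are the block rows of
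\begin{equation}
\dot{\hat K}=-\omega e^\top PB\Lambda_s-(1-\gamma_i)\hat K
+\gamma_i(\hat N-\hat K\hat\Lambda)\Lambda_s, \label{eq:gain}
\end{equation}
where $\gamma_i=1$ if $t\ge t_b$ and $\lmin(\hat\Lambda\Lambda_s)>\ul$, and
$\gamma_i=0$ otherwise.\footnote{In \cite{patel2026} the lower bounds are written
for $\lmin(\Lambda)$ and $\lmin(\hat\Lambda)$. Taken literally, this is the special
case $\Lambda_s=I$.} Combined adaptation is switched on at
$t_q=\inf\{t:\gamma_i(t)=1\}\ge t_b$.

\section{Main Results}
\label{sec:main}

\subsection{Estimation of System Parameters}

The estimator relaxes toward a constant vector, whose distance from $w$ has a
bound that does not depend on the trajectory. Set
\[
h=\frac{\|B^\dagger\|\,\oxi}{\delta_1},\qquad
\oeps=h\Bigl(\delta_2^{1-q}+\sum_{j=1}^{q-1}\delta_2^{-j}\Bigr).
\]

\begin{proposition}\label{prop:w}
Let Assumption~\ref{as:B} hold and $t_b<\infty$. There is a constant vector
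$\varepsilon$ with $\|\varepsilon\|\le\oeps$ such that
\begin{equation}
\tilde w(t)=\ee^{-\Gamma_w(t-s)}\tilde w(s)
+\bigl(I-\ee^{-\Gamma_w(t-s)}\bigr)\varepsilon,\qquad t\ge s\ge t_b.
\label{eq:w}
\end{equation}
\end{proposition}

\begin{proof}
By \eqref{eq:filter}, the signal $\xi_f=y_f-W^\top\varphi_f$ starts at zero and
satisfies $\dot\xi_f=f(B^\dagger\xi-\xi_f)$. Hence
$\|\xi_f\|\le\|B^\dagger\|\oxi$, and $\eta=b-W^\top a$ has norm at most $h$ at every
accepted sample.

Let $Z=Y-W^\top\Phi$. The step \eqref{eq:gs} replaces $Z$ by
$Z^+=[\,Z\;\;{-Zc/\nu}\,]+[\,0\;\;\eta/\nu\,]$. Since $a$ is a unit vector,
$\|c\|^2+\nu^2=1$, and so
\[
\|Z^+\|_F\le\sqrt{1+\|c\|^2/\nu^2}\;\|Z\|_F+h/\nu=(\|Z\|_F+h)/\nu.
\]
The first step has $\nu=1$ and the other $q-1$ have $\nu\ge\delta_2$, so finally
$\|Z\|_F\le\oeps$. The final $\Phi$ is orthogonal. Thus \eqref{eq:estimator} reads
$\dot{\tilde w}=-\Gamma_w(\tilde w-\varepsilon)$ with
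$\varepsilon=\vect(\Phi Z^\top)$ and $\|\varepsilon\|=\|Z\|_F$. Its solution is
\eqref{eq:w}.
\end{proof}

\subsection{Stability under Combined Adaptation}

Let $\chi=\col(e,\vect\tilde K,\tilde w)$, and let $\mu_1$ and $\mu_2$ be the
smallest and largest eigenvalues of $\diag(P,L)$. Define
\begin{gather*}
k=\min\Bigl\{\frac{\lmin(Q)}{2\lmax(P)},\;\ul,\;1,\;\lmin(\Gamma_w)\Bigr\},\qquad
\rho_1=\frac{2\lmax(P)^2\,\oxi^2}{\lmin(Q)},\qquad \rho_2=\|K\|_L^2,\\
c_K=\frac{\lmax(L)(1+\|K\|^2)}{\ul},\qquad
\kappa_w=2+\frac{2c_K}{k\mu_1},\qquad
\kappa_1=\max\Bigl\{\frac{\mu_2}{\mu_1},\,\kappa_w\Bigr\},\\
R_\iota=\frac{\rho_1+\iota\rho_2}{k\mu_1}+\kappa_w\oeps^2\qquad(\iota=0,1).
\end{gather*}
The following is \cite[Theorem~3]{patel2026} with explicit constants. Because
$\hat w$ is frozen until $t_b$, a uniform ultimate bound must involve either
$\tilde w(t_0)$ or a bound on $t_b-t_0$. Both forms are given.

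\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:B}--\ref{as:match}, the closed loop
\eqref{eq:plant}--\eqref{eq:gain} has a unique solution on $[t_0,\infty)$ for any
initial values of $x,x_r,\hat K,\hat w$, and the following statements hold.
\begin{enumerate}
\item The closed-loop signals are uniformly ultimately bounded. Specifically, for
all $t\ge t_0$,
\begin{align}
\|\chi(t)\|^2&\le\kappa_1\|\chi(t_0)\|^2\ee^{-k(t-t_0)}+R_1
+\kappa_w\|\tilde w(t_0)\|^2&&\text{for any }t_b\le\infty,\label{eq:uub1}\\
\|\chi(t)\|^2&\le\kappa_1\ee^{2kT}\|\chi(t_0)\|^2\ee^{-k(t-t_0)}+R_1
&&\text{if }t_b\le t_0+T.\label{eq:uub2}
\end{align}
\item If $t_q<\infty$, then
\begin{equation}
\|\chi(t)\|^2\le\kappa_1\|\chi(t_q)\|^2\ee^{-k(t-t_q)}+\rho_{ub},\qquad t\ge t_q,
\label{eq:decay}
\end{equation}
where $\rho_{ub}=R_0$ if $\gamma_i=1$ on $(t_q,\infty)$, and $\rho_{ub}=R_1$
otherwise. The first case occurs whenever $\oeps\le\lmin(L)-\ul$. In particular,
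$\rho_{ub}=0$ if $\oxi=0$.
\item The rate $k$ depends only on $P$, $Q$, $\ul$ and $\Gamma_w$. The constants
$\kappa_1,R_0,R_1$ depend in addition only on $\oxi$, $K$, $\Lambda$, $B$, $q$,
$\delta_1$ and $\delta_2$. None of them depends on the excitation level.
\end{enumerate}
\end{theorem}

\begin{proof}
By \eqref{eq:w}, every entry of $\hat w$ is, from $t_b$ on, a monotone function of
time determined at $t_b$. Hence $\{t:\gamma_i(t)=1\}$ is an interval, possibly
empty, and there is a unique maximal solution. We work on its interval of
existence.

\emph{Step 1: one law for both modes.} Equation \eqref{eq:gain} can be written as
\[
\dot{\tilde K}=-\omega e^\top PB\Lambda_s-\tilde KD+F,\qquad
(D,F)=\begin{cases}
(I,\,-K),&\gamma_i=0,\\
\bigl(\hat\Lambda\Lambda_s,\,(\hat N-K\hat\Lambda)\Lambda_s\bigr),&\gamma_i=1.
\end{cases}
\]
The matrix $D$ is diagonal, with diagonal entries at least $d$, where $d=1$ in the
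first case and $d=\ul$ in the second. The matching condition gives
\[
\hat N-K\hat\Lambda=\col(-\tilde W_x,0,\tilde W_\phi)-K\tilde\Lambda.
\]
Since $\|\tilde\Lambda\|_F\le\|\tilde W_u\|_F$, Cauchy--Schwarz bounds the squared
Frobenius norm of this matrix by $(1+\|K\|^2)\|\tilde w\|^2$. In both cases,
therefore, $\|F\|_L^2/d\le(1-\gamma_i)\rho_2+c_K\|\tilde w\|^2$.

\emph{Step 2: one differential inequality.} Let
$V=e^\top Pe+\|\tilde K\|_L^2$. As $\Lambda_sL=\Lambda$, we have
$\langle\omega e^\top PB\Lambda_s,\tilde K\rangle_L
=e^\top PB\Lambda\tilde K^\top\omega$, so the terms containing $\omega$ cancel in
$\dot V$. What remains is
\[
\dot V\le-\lmin(Q)\|e\|^2+2\lmax(P)\,\oxi\,\|e\|
-2d\|\tilde K\|_L^2+2\|F\|_L\|\tilde K\|_L.
\]
Applying \eqref{eq:young} to each pair of terms gives, from $t_0$ on,
\begin{equation}
\dot V\le-kV+\rho_1+(1-\gamma_i)\rho_2+c_K\|\tilde w\|^2. \label{eq:V}
\end{equation}

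\emph{Step 3: integration.} Suppose that, for $t>s$,
\[
1-\gamma_i(t)\le\iota\qquad\text{and}\qquad
\|\tilde w(t)\|^2\le2\alpha\,\ee^{-2k(t-s)}+2\beta.
\]
Integrate \eqref{eq:V}, using
$\int_s^t\ee^{-k(t-\tau)}\ee^{-2k(\tau-s)}d\tau\le\ee^{-k(t-s)}/k$. Since
$\|\chi\|^2\le V/\mu_1+\|\tilde w\|^2$, we obtain
\begin{equation}
\|\chi(t)\|^2\le\Bigl(\frac{V(s)}{\mu_1}+\kappa_w\alpha\Bigr)\ee^{-k(t-s)}
+\frac{\rho_1+\iota\rho_2}{k\mu_1}+\kappa_w\beta. \label{eq:int}
\end{equation}
Now $\tilde w$ is constant up to $t_b$, and \eqref{eq:w} gives
$\|\tilde w(t)\|\le\ee^{-k(t-s)}\|\tilde w(s)\|+\oeps$ for $t\ge s\ge t_b$. The
following choices are therefore admissible.
\[
\begin{array}{c|cccl}
\text{estimate}&s&\alpha&\beta&\iota\\ \hline
\eqref{eq:uub1}&t_0&0&\|\tilde w(t_0)\|^2+\oeps^2&1\\
\eqref{eq:uub2}&t_0&\ee^{2kT}\|\tilde w(t_0)\|^2&\oeps^2&1\\
\eqref{eq:decay}&t_q&\|\tilde w(t_q)\|^2&\oeps^2&
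1,\text{ or }0\text{ if }\gamma_i=1\text{ on }(t_q,\infty)
\end{array}
\]
Because $V/\mu_1+\kappa_w\|\tilde w\|^2\le\kappa_1\|\chi\|^2$, each row turns
\eqref{eq:int} into the estimate named.

The state $x_r$ obeys a stable linear equation with bounded input. The signals
$x,\hat K,\hat w,u,\varphi$ are continuous functions of $(\chi,x_r,r)$, and the
filters \eqref{eq:filter} are stable. All these signals thus inherit boundedness
and uniform ultimate boundedness from $\chi$, and the solution is global.

Finally, let $\oeps\le\lmin(L)-\ul$ and $\gamma_i(s)=1$. By \eqref{eq:w}, each
diagonal entry of $\hat\Lambda(t)\Lambda_s$, $t\ge s$, is a convex combination of
its value at $s$ and its limit. The former exceeds $\ul$ and has positive weight,
and the latter is at least $\lmin(L)-\oeps\ge\ul$. Hence $\gamma_i(t)=1$ for all
$t\ge s$, which completes statement~2. Statement~3 is read off from the definitions
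of the constants.
\end{proof}

The remarks below relate the theorem to its original formulation. The proof does
not use them.

\begin{remark}[Constants]\label{rem:const}
The proof in \cite{patel2026} takes $\Gamma_w=I$ and obtains the rate
$\min\{\lmin(Q)/2,k_\Lambda,1\}/\max\{\mu_2,1\}$. Here $k_\Lambda\le\ul\,\lmin(L)$
is the lower bound on $\lmin(\hat\Lambda\Lambda)$ supplied by the switching rule.
Term by term, $k$ is at least this rate. The memory error bound there equals
$h\bigl(1+2\sum_{j=1}^{q-1}\binom{q-1}{j}\delta_2^{-j}\bigr)$, which is at least
$\oeps$.

The prefactor there is $\max\{\mu_2,1\}/\min\{\mu_1,1\}$, and the ultimate bound is
allowed to depend on $\tilde w$. This form also follows. Convexity of the square in
each coordinate of \eqref{eq:w} gives
$\|\tilde w(t)\|^2\le\ee^{-k(t-t_q)}\|\tilde w(t_q)\|^2+\oeps^2$. With $\iota$ as in
the last row of the table, \eqref{eq:V} then yields
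\[
\|\chi(t)\|^2\le\frac{\mu_2}{\mu_1}\|\chi(t_q)\|^2\ee^{-k(t-t_q)}
+\frac{\rho_1+\iota\rho_2+c_K\sup_{\tau\ge t_q}\|\tilde w(\tau)\|^2}{k\mu_1}
+\oeps^2 .
\]
The computation of the ultimate bound in \cite{patel2026} keeps $\gamma_i=1$ after
$t_q$, which is the case $\iota=0$. The term $\rho_2$ is the bias of the
$\sigma$-modification, which returns if $\gamma_i$ drops back to zero.
\end{remark}

\begin{remark}[Finite excitation]\label{rem:fe}
Finite excitation alone does not make $t_b$ finite for fixed thresholds, since a
regressor that stays smaller than $\delta_1$ is never stored. It does so when the
thresholds suit the excitation level. Let
$M=[\,\varphi_f(\tau_1)\;\cdots\;\varphi_f(\tau_q)\,]$ for sampling instants
$\tau_1<\dots<\tau_q$, and put
$\theta_j=\max\{\delta_1,\delta_2\|\varphi_f(\tau_j)\|\}$. If
$\|M^{-1}\|\le\gamma$ and $\gamma^2\sum_j\theta_j^2<1$, then $t_b\le\tau_q$.
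Otherwise some unit vector $z$ is orthogonal to every column stored by time
$\tau_q$. Each sample, whether accepted or rejected, then satisfies
$|z^\top\varphi_f(\tau_j)|\le\theta_j$, so $\|M^\top z\|<1/\gamma$, a
contradiction. If also $\oeps<\lmin(L)-\ul$, then \eqref{eq:w} gives $t_q<\infty$.
\end{remark}

\begin{remark}[The diagonal estimate]\label{rem:diag}
The proof in \cite{patel2026} treats $\hat\Lambda$ as diagonal when it infers
$\hat\Lambda\Lambda>0$ from the switching rule. For a full matrix this inference
fails: $\Lambda=\diag(1,25)$,
$\hat\Lambda=\bigl[\begin{smallmatrix}2&1\\1&2\end{smallmatrix}\bigr]$ and
$z=(5,-1)^\top$ give $z^\top\hat\Lambda\Lambda z=-30$. Suppose instead that one
keeps the full block $\hat\Lambda=\hat W_u^\top$ and assumes the inequality used
there, namely $z^\top\hat\Lambda\Lambda z\ge k_\Lambda\|z\|^2$ for all $z$ whenever
$\gamma_i=1$, with $k_\Lambda>0$. Then $\gamma_i$ is still a measurable function of
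time determined at $t_b$, and
$\langle\tilde KD,\tilde K\rangle_L\ge(k_\Lambda/\lmax(L))\|\tilde K\|_L^2$ when
$\gamma_i=1$. Steps 1--3 give \eqref{eq:uub1}--\eqref{eq:decay} with
$k_\Lambda/\lmax(L)$ in place of $\ul$ in $k$ and $c_K$. No claim is made for a full
block without that inequality.
\end{remark}

\section{Conclusion}
\label{sec:conclusion}

The stability theorem of Patel and Maity rests on two facts. Once the memory is
full, the estimator relaxes toward a constant whose error is bounded in terms of
the disturbance and the acceptance thresholds. In either mode, the gain update is a
leakage law with damping bounded below and forcing controlled by the ideal gains
and the estimation error. One Lyapunov inequality combines these facts and gives
ultimate boundedness and, once combined adaptation is switched on, exponential
decay to a ball at a rate independent of the excitation level.

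\begin{thebibliography}{99}

\bibitem{patel2026}
M. Patel and A. Maity, ``Robust model reference adaptive control with combined
adaptation under finite excitation condition,'' arXiv:2608.22562, 2026.

\bibitem{patel2025}
M. Patel and A. Maity, ``Exponentially stable combined adaptive control under
finite excitation condition,'' 2025.

\bibitem{ioannou1984}
P. A. Ioannou and P. V. Kokotovi\'c, ``Instability analysis and improvement of
robustness of adaptive control,'' \emph{Automatica}, vol.~20, no.~5,
pp.~583--594, 1984.

\bibitem{duarte1989}
M. A. Duarte and K. S. Narendra, ``Combined direct and indirect approach to
adaptive control,'' \emph{IEEE Trans. Automatic Control}, vol.~34, no.~10, 1989.

\bibitem{lavretsky2009}
E. Lavretsky, ``Combined/composite model reference adaptive control,''
\emph{IEEE Trans. Automatic Control}, vol.~54, no.~11, pp.~2692--2697, 2009.

\bibitem{chowdhary2013}
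G. Chowdhary, T. Yucelen, M. M\"uhlegg, and E. N. Johnson, ``Concurrent learning
adaptive control of linear systems with exponentially convergent bounds,''
\emph{Int. J. Adaptive Control and Signal Processing}, vol.~27, no.~4,
pp.~280--301, 2013.

\bibitem{roy2018}
S. Basu Roy, S. Bhasin, and I. N. Kar, ``Combined MRAC for unknown MIMO LTI systems
with parameter convergence,'' \emph{IEEE Trans. Automatic Control}, vol.~63, no.~1,
pp.~283--290, 2018.

\bibitem{cho2018}
N. Cho, H.-S. Shin, Y. Kim, and A. Tsourdos, ``Composite model reference adaptive
control with parameter convergence under finite excitation,'' \emph{IEEE Trans.
Automatic Control}, vol.~63, no.~3, pp.~811--818, 2018.

\bibitem{narendra1989}
K. S. Narendra and A. M. Annaswamy, \emph{Stable Adaptive Systems}. Prentice Hall,
1989.

\bibitem{goel2025}
R. Goel and S. Basu Roy, ``Composite adaptive control for time-varying systems with
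dual adaptation,'' \emph{IEEE Trans. Automatic Control}, vol.~70, pp.~487--494,
2025; arXiv:2206.01700.

\bibitem{adetola2008}
V. Adetola and M. Guay, ``Finite-time parameter estimation in adaptive control of
nonlinear systems,'' \emph{IEEE Trans. Automatic Control}, vol.~53, no.~3, 2008.

\bibitem{roy2016}
S. Basu Roy, S. Bhasin, and I. N. Kar, ``Memory-based data-driven MRAC architecture
ensuring parameter convergence,'' arXiv:1602.00482, 2016.

\bibitem{wang2026}
J. Wang, S. Baldi, and H. J. van Waarde, ``Data-driven robust model reference
adaptive control with parameter convergence,'' arXiv:2606.07911, 2026.

\end{thebibliography}

\end{document}
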